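# The Size-Independent Coupling Margin of Input-Constrained Regulation: A Converse Theorem for Projected Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-gain projected integral control regulates a stable plant under any convex input constraint, provided that the equilibrium map composed with the integral gain is strongly monotone. We ask whether another controller could do with less. We consider networks of $n$ square linear units whose DC gains lie in a given compact set, with unknown coupling of spectral norm at most $\varepsilon$. We allow every time-invariant error-feedback controller whose equilibrium input is unique, zeroes the error when this is strictly feasible, and is directionally differentiable in the disturbance. The controller may be centralized and redesigned for each constraint. We show that the largest $\varepsilon$ tolerable under every polytopic constraint converges, as $n\to\infty$, to the value of a linear matrix inequality problem for one unit. Projected integral control tolerates every smaller coupling, and the value is positive exactly when the monotonicity condition holds with one gain and one inner product for the whole set. If the condition already fails on a compact subset of the interior of the gain set, the margin decays at least polynomially in $n$. Diagonally dominant units provide an explicit example.

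## I. Introduction

Integral control of a stable plant needs very little model information. For a linear plant with DC gain $G$, it suffices to choose $K$ with $-GK$ Hurwitz and to integrate slowly [2]. For nonlinear plants, Desoer and Lin [3] assumed a strongly monotone equilibrium map. Simpson-Porco [4] weakened this to contraction of the slow dynamics in an arbitrary norm, which covers diagonally dominant plants, for example.

Under general convex input constraints, the inner product returns. Simpson-Porco [1] proved low-gain stability of a projected integral controller, assuming strong monotonicity in the inner product that defines the projection. Later results for continuous-time and infinite-dimensional plants [5], [6] also rest on monotonicity, while the non-Euclidean analysis in [7] concerns individually saturated inputs. The hypothesis of [1] might therefore be a by-product of using a projection, which a better anti-windup or predictive design would avoid.

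Existing converse theorems do not decide this. Passivity and related quadratic conditions are necessary for uniform stability against every feedback partner in a prescribed class [8], [9], and certain decentralized network criteria are tight [10]. In our problem, the designer chooses the feedback after seeing the constraint. A lower bound must defeat every such choice.

*Contributions:* We study networks of uncertain, weakly coupled square units that share a polytopic input constraint. We admit all time-invariant error-feedback controllers with a unique, offset-free and directionally differentiable steady state, as defined in Section II-B. Theorem 3.1 computes their best size-independent coupling margin for every compact set of unit gains. It equals the margin certified by the theorem of [1], so in this setting the monotonicity hypothesis cannot be weakened. Theorem 3.2 shows that the margin decays polynomially when the hypothesis fails robustly. Section IV gives a class with a size-independent margin under box constraints, but with margin at most $n^{-1/4}$ under shared constraints when $n=4^N$. To our knowledge, no converse of this kind was previously available.

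The result is analogous to the theorem that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space [11]. Our linearization step plays the role of Lindenstrauss's passage from Lipschitz retractions to linear projections [12]. The two families of constraints were suggested by protocols for non-local quantum computation: the first by port-based teleportation as used in [13], and the second by Speelman's method [14] of removing teleportation corrections [15]. No quantum result is used in the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. When units are indexed by a finite set $\Omega$, network signals are functions $\Omega\to\mathbb R^p$. If $\mathcal F$ is a space of scalar functions, $\mathcal F\otimes\mathbb R^p$ is the space of signals whose components lie in $\mathcal F$. All polytopes are compact and have non-empty interior.

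## II. Problem Formulation

### A. Network Model and Assumptions

Fix a non-empty compact set $\mathcal M\subset\mathbb R^{p\times p}$ of possible DC gains for one unit, and let $L=\max_{M\in\mathcal M}\|M\|$. For $n$ units and $\varepsilon>0$, define

$$
\mathcal D_n=\{\operatorname{diag}(M_1,\dots,M_n): M_i\in\mathcal M\},\qquad
\mathcal N_n(\varepsilon)=\{D+E: D\in\mathcal D_n,\ \|E\|\le\varepsilon\}.
$$

The plant is an exponentially stable discrete-time linear system with equilibrium input-to-error map

$$
\pi(u,w)=Gu+w,\qquad G\in\mathcal N_n(\varepsilon),\quad w\in\mathbb R^{np}.
$$

Both $G$ and the constant disturbance $w$ are unknown. The input must remain in a known polytope $\mathcal C\subset\mathbb R^{np}$.

### B. Constrained Regulation Specification

A controller is any system

$$
\zeta_{k+1}=f_{\rm c}(\zeta_k,e_k),\qquad u_k=h_{\rm c}(\zeta_k,e_k)\in\mathcal C,
$$

on an arbitrary state set. It may depend on $\mathcal M$, $n$, $\varepsilon$ and $\mathcal C$. Its steady-state relation is

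$$
\mathcal Z=\{(h_{\rm c}(\zeta,e),e): f_{\rm c}(\zeta,e)=\zeta\}.
$$

We call the controller a *regulator* for $\mathcal N_n(\varepsilon)$ on $\mathcal C$ if the following hold.

- **(R1)** For every $G\in\mathcal N_n(\varepsilon)$ and every $w$, exactly one input $\bar u=\bar u_G(w)$ satisfies $(\bar u,G\bar u+w)\in\mathcal Z$.
- **(R2)** If $Gu+w=0$ for some $u\in\operatorname{int}\mathcal C$, then $G\bar u_G(w)+w=0$.
- **(R3)** For $D\in\mathcal D_n$, the map $\bar u_D$ has one-sided directional derivatives everywhere.

These conditions do not prescribe which steady state is selected when exact regulation is infeasible. They do not require stability either, which makes the impossibility results stronger.

Condition (R3) is automatic when $\mathcal Z$ is semialgebraic. Indeed, we show below that (R1) makes $\bar u_D$ Lipschitz, and a bounded semialgebraic difference quotient has a one-sided limit. This covers finite-dimensional controllers built from linear filters, saturations, logic and quadratic programs.

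The *optimal coupling margin* is

$$
\varepsilon_n=\sup\{\varepsilon>0:\ \text{every polytope }\mathcal C\subset\mathbb R^{np}\text{ admits a regulator for }\mathcal N_n(\varepsilon)\},
$$

with $\sup\emptyset=0$.

### C. Projected Integral Control and the Monotonicity Margin

With $\Gamma=\{\eta:K\eta\in\mathcal C\}$, the damped projected integral (DP-I) controller of [1] is

$$
\eta_{k+1}=(1-\lambda)\eta_k+\lambda\operatorname{Proj}^P_\Gamma\!\big(\eta_k-\tfrac{T_{\rm s}}{T_{\rm i}}e_k\big),\qquad u_k=K\eta_k. \tag{1}
$$

The projection is taken in the inner product defined by $P\succ0$. The closed-loop equilibria correspond to the solutions $\bar\eta\in\Gamma$ of

$$
\langle\pi(K\bar\eta,w),\eta-\bar\eta\rangle_P\ge0\qquad\text{for all }\eta\in\Gamma. \tag{2}
$$

Suppose that $\eta\mapsto\pi(K\eta,w)$ is $\mu$-strongly monotone and $L_\pi$-Lipschitz in this inner product. Then (2) has exactly one solution [16, Theorem 2.3.3]. By [1, Theorem 3.1], this equilibrium is exponentially stable for each $T_{\rm i}>T_{\rm s}L_\pi^2/(2\mu)$ and all sufficiently small $\lambda>0$.

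For one uncertain unit, the monotonicity hypothesis reads

$$
\exists\,K,\ P\succ0:\qquad PMK+(MK)^{\mathsf T}P\succ0\quad\text{for all }M\in\mathcal M. \tag{3}
$$

We quantify it by

$$
\varepsilon^\star=\max\big\{\varepsilon\ge0:\ \exists B\ \text{ with }\ B^{\mathsf T}M+M^{\mathsf T}B-B^{\mathsf T}B\succeq\varepsilon^2I\ \text{ for all }M\in\mathcal M\big\}. \tag{4}
$$

The maximum exists because $(B,\varepsilon)=(0,0)$ is feasible and the feasible set is compact. By a Schur complement, the constraints are linear matrix inequalities in $(B,\varepsilon^2)$.

**Proposition 2.1 (Properties of the Monotonicity Margin).**

(i) $\varepsilon^\star>0$ if and only if (3) holds.

(ii) Let $J=2p^2$. There are $X,Y\in\mathbb R^{J\times p}$ with rows $x_j^{\mathsf T}$ and $(M_jx_j)^{\mathsf T}$, where $M_j\in\mathcal M$, such that $\|X\|_{\rm F}=1$ and $\|Y_0\|_{\rm F}=\varepsilon^\star$. Here $Y_0$ is the columnwise orthogonal projection of $Y$ onto the range of $X$.

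*Proof:* (i) If $\varepsilon^\star>0$, an optimal $B$ is invertible, and (3) holds with $K=B^{-1}$ and $P=I$. Conversely, (3) makes $K$ invertible. By compactness of $\mathcal M$, the matrix $B=tPK^{-1}$ gives a positive value in (4) for small $t>0$.

(ii) This is standard convex duality. Let $\mathcal H$ be the compact convex hull of the pairs $(Mvv^{\mathsf T},vv^{\mathsf T})$ with $M\in\mathcal M$ and $\|v\|=1$. The function

$$
f(B;\Theta,\Sigma)=2\operatorname{tr}(B^{\mathsf T}\Theta)-\operatorname{tr}(B\Sigma B^{\mathsf T})
$$

is concave in $B$ and linear in $(\Theta,\Sigma)\in\mathcal H$. The minimax theorem [17] gives

$$
(\varepsilon^\star)^2=\sup_B\min_{\mathcal H}f=\min_{\mathcal H}\sup_Bf.
$$

Since $\mathcal H$ has dimension less than $J$, Carathéodory's theorem writes a minimizer as $\sum_{j=1}^J(M_jx_jx_j^{\mathsf T},x_jx_j^{\mathsf T})$ with $\sum_j\|x_j\|^2=1$. At this point

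$$
f=2\langle XB^{\mathsf T},Y\rangle-\|XB^{\mathsf T}\|_{\rm F}^2,
$$

whose supremum over $B$ is $\|Y_0\|_{\rm F}^2$. $\square$

## III. Optimal Coupling Margin and Converse Result

### A. Optimality of DP-I Control

**Theorem 3.1 (Size-Independent Margin).** Let $\mathcal M\subset\mathbb R^{p\times p}$ be non-empty and compact, and let $\varepsilon_n$ be the optimal margin over controllers satisfying (R1)–(R3).

(i) Let $0<\varepsilon<\varepsilon^\star$, and let $B$ be optimal in (4). For every $n$ and every polytope, the controller (1) with $K=I_n\otimes B^{-1}$ and $P=I$ is a regulator for $\mathcal N_n(\varepsilon)$. For each plant, its equilibrium is exponentially stable if $T_{\rm i}$ is chosen sufficiently large and then $\lambda$ sufficiently small.

(ii) For every integer $N\ge1$ and every $n\ge(2p^2)^N$,

$$
\varepsilon^\star\le\varepsilon_n\le\varepsilon^\star+pL\sqrt{2/N}.
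$$

Consequently, $\inf_n\varepsilon_n=\lim_{n\to\infty}\varepsilon_n=\varepsilon^\star$, and this number is positive if and only if (3) holds.

Thus additional controller states, other steady-state specifications, and redesign for each constraint do not increase the size-independent margin. Since the upper bound uses only linear plants, it also applies to any nonlinear plant class containing them.

The proof begins by extracting a linear object from an arbitrary regulator. Roughly, a regulator confined near a subspace $V$ can act on only about $\dim V$ combinations of the errors. These combinations must detect every input in $V$, for every plant.

**Lemma 3.2 (Linearization of Regulators).** Let $0<\varepsilon<\varepsilon_n$, and let $V$ be a non-zero proper subspace of $\mathbb R^{np}$. There is an orthogonal projector $\Pi$ of rank at most $\dim V+1\le2\dim V$ such that

$$
\|\Pi Dx\|\ge\varepsilon\|x\|\qquad\text{for all }x\in V,\ D\in\mathcal D_n. \tag{5}
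$$

*Proof:* Put $d=np$ and fix $D_0\in\mathcal D_n$. There are three steps.

*Step #1 — Consequences of Uniqueness:* Consider a regulator for $\mathcal N_n(\varepsilon)$ on a polytope $\mathcal C$. For all $(u,e),(u',e')\in\mathcal Z$ and $D\in\mathcal D_n$,

$$
\|e-e'-D(u-u')\|\ge\varepsilon\|u-u'\|. \tag{6}
$$

Otherwise $u\ne u'$, and

$$
E=\frac{(e-e'-D(u-u'))(u-u')^{\mathsf T}}{\|u-u'\|^2}
$$

has norm less than $\varepsilon$. The gain $G=D+E$ then satisfies $e-Gu=e'-Gu'$. This disturbance has two equilibrium inputs, contrary to (R1).

Let $\Phi=\bar u_{D_0}$. Applying (6) to the points $(\Phi(w),D_0\Phi(w)+w)$ gives

$$
\|w-w'+(D_0-D)(\Phi(w)-\Phi(w'))\|\ge\varepsilon\|\Phi(w)-\Phi(w')\|. \tag{7}
$$

With $D=D_0$, this shows that $\Phi$ is $\varepsilon^{-1}$-Lipschitz.

The class $\mathcal N_n(\varepsilon)$ contains an invertible matrix. Applying (R2) to it shows that $(u,0)\in\mathcal Z$ for every $u\in\operatorname{int}\mathcal C$. By (R1) and continuity,

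$$
\Phi(-D_0u)=u\qquad\text{for all }u\in\mathcal C. \tag{8}
$$

*Step #2 — Differentiating Along the Constraint:* Choose a unit vector $a\perp V$. For $0<\tau\le1/(2\sqrt d)$, define

$$
\mathcal K_\tau=V+\{c(a+b):c\ge0,\ \|b\|_\infty\le\tau\},\qquad \mathcal C_\tau=\mathcal K_\tau\cap[-1,1]^d.
$$

The set $\mathcal K_\tau$ is a closed polyhedral cone, and $\mathcal C_\tau$ is a polytope with non-empty interior. Take a regulator on $\mathcal C_\tau$. For $v\in\mathcal O=V\cap(-1,1)^d$ and $t>0$, let

$$
q_t(v,h)=\frac{\Phi(th-D_0v)-v}{t}.
$$

By (8), $\|q_t(v,h)\|\le\|h\|/\varepsilon$. By (R3), $q_t(v,h)$ has a limit $q(v,h)$ as $t\downarrow0$. For $x\in V$ with $v+tx\in\mathcal O$,

$$
q_t(v,h-D_0x)=q_t(v+tx,h)+x.
$$

Integrate this identity against a continuous function of $v$ with compact support in $\mathcal O$. Shift the variable on the right and let $t\downarrow0$. Dominated convergence gives

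$$
q(v,h-D_0x)=q(v,h)+x\qquad\text{for almost every }v\in\mathcal O.
$$

Choose one $v$ for which this holds on a countable dense set of pairs $(h,x)$. Since $q(v,\cdot)$ is Lipschitz, it then holds for all pairs. The map $T_\tau=q(v,\cdot)$ takes values in $\mathcal K_\tau$, satisfies (7) in place of $\Phi$, and obeys

$$
T_\tau(0)=0,\qquad T_\tau(h-D_0x)=T_\tau(h)+x\quad(x\in V). \tag{9}
$$

*Step #3 — Passing to a Linear Map:* If $z\in\mathcal K_\tau$ has coefficient $c$ in the definition above, then $\|z\|\ge\langle z,a\rangle\ge c/2$. Hence $z$ lies within $2\tau\sqrt d\,\|z\|$ of $V+\mathbb Ra$.

By the Arzelà–Ascoli theorem, the maps $T_\tau$ converge locally uniformly along some sequence $\tau\downarrow0$. The limit is Lipschitz, takes values in $V+\mathbb Ra$, and satisfies (7) and (9). By Rademacher's theorem it has a derivative $\Lambda$ at some point. This matrix has rank at most $\dim V+1$, and

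$$
\Lambda D_0x=-x\quad(x\in V),\qquad \|h+(D_0-D)\Lambda h\|\ge\varepsilon\|\Lambda h\|\quad(h\in\mathbb R^d).
$$

Let $\Pi$ project onto $(\ker\Lambda)^\perp$, and take $h=(I-\Pi)Dx-D_0x$. Then $\Lambda h=x$, and the last inequality becomes (5). $\square$

The certificate in Proposition 2.1(ii) is not enough by itself, because a designer can choose $\Pi$ to detect that one response. We therefore place many copies of it inside a single constraint.

*Proof of Theorem 3.1:* The first step proves (i) and the lower bound in (ii). The other two prove the upper bound.

*Step #1 — Achievability:* Let $\mathbf B=I_n\otimes B$ and $G\in\mathcal N_n(\varepsilon)$. By (4),

$$
2\langle\mathbf Bu,Gu\rangle\ge\|\mathbf Bu\|^2+(\varepsilon^\star)^2\|u\|^2-2\varepsilon\|\mathbf Bu\|\|u\|\ge\big((\varepsilon^\star)^2-\varepsilon^2\big)\|u\|^2.
$$

Substituting $u=K\eta$ shows that $\eta\mapsto GK\eta+w$ is strongly monotone. The results quoted in Section II-C give (R1) and stability. Any feasible zero of the error solves (2), which gives (R2). The steady-state relation is semialgebraic, which gives (R3).

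*Step #2 — Constructing the Constraint:* Take $X,Y,Y_0$ from Proposition 2.1(ii). Let $F\subset\mathbb R^J$ be the range of $X$, let $r=\dim F\le p$, and put $Y_1=Y-Y_0$. The columns of $Y_1$ lie in $F^\perp$, and $\|Y_1\|_{\rm F}\le L$.

Index $J^N$ of the units by $j=(j_1,\dots,j_N)\in\{1,\dots,J\}^N$. All signals below are zero on the remaining units. Set

$$
V=F^{\otimes N}\otimes\mathbb R^p,\qquad\dim V=pr^N.
$$

Let $t\in\{1,\dots,N\}$, and let $\phi$ belong to a fixed orthonormal basis of $F^{\otimes(N-1)}$. For $Z\in\mathbb R^{J\times p}$ with rows $z_1^{\mathsf T},\dots,z_J^{\mathsf T}$, define the signal

$$
(\iota_{t,\phi}Z)(j)=\phi(j_1,\dots,j_{t-1},j_{t+1},\dots,j_N)\,z_{j_t}.
$$

Each $\iota_{t,\phi}$ is an isometry, and $\iota_{t,\phi}X$ is a unit vector in $V$. Let $D_t\in\mathcal D_n$ assign the gain $M_{j_t}$ to unit $j$. Then

$$
D_t\,\iota_{t,\phi}X=\iota_{t,\phi}Y_0+\iota_{t,\phi}Y_1. \tag{10}
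$$

*Step #3 — Counting Dimensions:* The $Nr^{N-1}$ vectors $\iota_{t,\phi}Y_1$ are pairwise orthogonal. For equal $t$, this follows from orthogonality of the basis. For $t\ne t'$, the $t$-th tensor factor lies in $F^\perp$ for one vector and in $F$ for the other.

Let $0<\varepsilon<\varepsilon_n$, and take $\Pi$ from Lemma 3.2. Bessel's inequality gives

$$
\sum_{t,\phi}\|\Pi\,\iota_{t,\phi}Y_1\|^2\le L^2\operatorname{rank}\Pi\le2pr^NL^2.
$$

Some term is therefore at most $2p^2L^2/N$. For that pair $(t,\phi)$, equations (5) and (10) yield

$$
\varepsilon\le\|Y_0\|_{\rm F}+\|\Pi\,\iota_{t,\phi}Y_1\|\le\varepsilon^\star+pL\sqrt{2/N}.
$$

This proves (ii). The last assertion follows from Proposition 2.1(i). $\square$

**Remark 3.1 (Sensitivity Interpretation).** Coupling enters the upper bound only through (6) and (8). Suppose instead that there is no coupling, that the matrices in $\mathcal M$ are invertible, and that (R1)–(R3) hold on $\mathcal D_n$. Then (8) holds whenever $\bar u_{D_0}$ is continuous, and (6) says exactly that every $\bar u_D$ is $\varepsilon^{-1}$-Lipschitz. If (3) fails, the steady-state sensitivity from $w$ to $u$ therefore cannot be bounded uniformly over network sizes and polytopes. $\square$

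### B. Polynomial Loss of Margin Without Monotonicity

When (3) fails, Theorem 3.1 gives only $\varepsilon_n=O(1/\sqrt{\log n})$. The loss is faster when the failure is robust.

**Theorem 3.3 (Polynomial Decay).** In the setting of Theorem 3.1, suppose that (3) fails for some non-empty compact subset of the interior of $\mathcal M$. Then $\varepsilon_n=O(n^{-c})$ for some $c=c(\mathcal M)>0$.

The hypothesis holds for every compact neighbourhood of a set violating (3). The previous proof obtained one family of orthogonal responses from each of the $N$ tensor factors. We now obtain one from each non-empty *subset* of the factors, by placing the certificate on a finite group.

Call $(\mathcal G,s,\rho)$ *admissible* if $\mathcal G$ is a finite group, $s:\mathcal G\to\{\pm1\}$ is a surjective homomorphism, and $\rho$ is a real orthogonal representation such that $\rho(\ker s)$ spans the full matrix algebra. Let $\mathcal F_\rho$ be the space of functions on $\mathcal G$ that are linear in the entries of $\rho(g)$.

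The representations $\rho$ and $s\rho$ are absolutely irreducible. They are inequivalent: an intertwiner commutes with $\rho(\ker s)$, so it is scalar, and any $g$ with $s(g)=-1$ then forces it to vanish. By Schur orthogonality [18], $\mathcal F_\rho\perp\mathcal F_{s\rho}$, where $\mathcal F_{s\rho}=s\mathcal F_\rho$.

**Lemma 3.4 (Realization on a Finite Group).** Let $J=2^m\ge2$, $0\le r\le J$, and $H_{\pm1}=\operatorname{diag}(I_r,\pm I_{J-r})$. Let $U\in SO(J)$ be a product of coordinate-plane rotations whose angles are dyadic rational multiples of $2\pi$. Then there are an admissible triple $(\mathcal G,s,\rho)$, non-zero scalars $\theta(g)$, and signed permutation matrices $A(g)$ such that every entry of

$$
g\mapsto\theta(g)A(g)UH_{s(g)} \tag{11}
$$

belongs to $\mathcal F_\rho$.

*Proof:* Index the coordinates by $\mathbb F_2^m$. Let $\mathcal Q$ be the group generated by the diagonal sign matrices and the translations of $\mathbb F_2^m$. It consists of signed permutation matrices and spans $\mathbb R^{J\times J}$.

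For a finite group $\mathcal A$ with $\mathcal Q\subseteq\mathcal A\subset O(J)$, call $U$ *$\mathcal A$-realizable* if the conclusion holds with $A(g)\in\mathcal A$ in place of signed permutations. The identity is $\mathcal Q$-realizable: take $\mathcal G=\{\pm1\}$, $s(g)=g$, $\rho=1$, $\theta=1$ and $A(g)=H_g$.

*Step #1 — Passing to a Normal Subgroup:* Suppose that $U$ is $\mathcal A$-realizable and that $\mathcal Q\subseteq\mathcal B\trianglelefteq\mathcal A$. We show that $U$ is $\mathcal B$-realizable.

Let $\mathcal Q\times\mathcal Q$ act on $\mathbb R^{J\times J}$ by $(Q,Q')\cdot C=QC(Q')^{\mathsf T}$. These maps are orthogonal and span all linear maps on that space. The wreath product $\mathcal G'=(\mathcal Q\times\mathcal Q)^{\mathcal G}\rtimes\mathcal G$ acts orthogonally on $\bigotimes_{h\in\mathcal G}\mathbb R^{J\times J}$ by

$$
\sigma(q,g)\bigotimes_hC_h=\bigotimes_h\big(q_h\cdot C_{g^{-1}h}\big).
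$$

Set $s'(q,g)=s(g)$ and $\rho'(q,g)=\rho(g)\otimes\sigma(q,g)$. The span of $\rho'(\ker s')$ is an algebra. The elements $(q,1)$ show that it contains $I\otimes T$ for every linear map $T$. It therefore also contains $\rho(g)\otimes I$ for $g\in\ker s$, and hence is the full algebra. Thus $(\mathcal G',s',\rho')$ is admissible.

Apply $\sigma(q,g)$ to the fixed tensor with $C_h=A(h^{-1})^{-1}$. Every factor of the result lies in $\mathcal A$. The factor at $h=1$ is $QA(g)^{-1}(Q')^{\mathsf T}$, where $q_1=(Q,Q')$. To every other factor, apply a fixed linear functional that vanishes nowhere on the finite set $\mathcal A$. We obtain a matrix

$$
\theta'(q,g)\,QA(g)^{-1}(Q')^{\mathsf T},\qquad\theta'(q,g)\ne0,
$$

whose entries are linear in $\sigma(q,g)$. Multiplying it by (11) shows that the entries of

$$
\theta'(q,g)\theta(g)\,\big[QA(g)^{-1}(Q')^{\mathsf T}A(g)\big]\,UH_{s(g)}
$$

lie in $\mathcal F_{\rho'}$. The bracketed matrix belongs to $\mathcal B$ by normality.

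*Step #2 — Adding One Rotation:* Suppose that $U$ is $\mathcal Q$-realizable. Let $R$ rotate coordinates $a,b$ by a multiple of $2\pi/2^k$, where $k\ge2$.

Pair each coordinate $c$ with $c+a+b$. Let $\mathcal A$ consist of the matrices that permute these pairs by a translation of $\mathbb F_2^m/\{0,a+b\}$ and whose non-zero $2\times2$ blocks are symmetries of the regular $2^k$-gon with a vertex at $(1,0)$. This is a group of order $(2^{k+1})^{J/2}\cdot J/2$, a power of two. It contains $\mathcal Q$ and $R$.

Multiplying (11) on the left by $R$ shows that $RU$ is $\mathcal A$-realizable, with $RA(g)R^{-1}$ in place of $A(g)$. Every subgroup of a finite 2-group is subnormal, so there is a chain

$$
\mathcal Q=\mathcal A_0\trianglelefteq\mathcal A_1\trianglelefteq\dots\trianglelefteq\mathcal A_l=\mathcal A.
$$

Repeated use of Step #1 makes $RU$ $\mathcal Q$-realizable. Induction on the number of rotations completes the proof. $\square$

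*Proof of Theorem 3.3:* We move the certificate to a group and then count dimensions again.

*Step #1 — A Dyadic Certificate:* Apply Proposition 2.1 to the compact subset in the hypothesis. It gives $X\ne0$ and $Y$ with $X^{\mathsf T}Y=0$, whose rows satisfy $y_j=M_jx_j$ with $M_j\in\operatorname{int}\mathcal M$. Delete the rows with $x_j=0$. Repeatedly replace a pair $(x_j,y_j)$ by two copies of $(x_j,y_j)/\sqrt2$ until the number of rows is $J=2^m\ge2$.

Let $r=\operatorname{rank}X$, and choose $U_0\in SO(J)$ whose first $r$ columns span the range of $X$. The matrices $\tilde X=U_0^{\mathsf T}X$ and $\tilde Y=U_0^{\mathsf T}Y$ satisfy

$$
H_{\pm1}\tilde X=\tilde X,\qquad H_{\pm1}\tilde Y=\pm\tilde Y. \tag{12}
$$

Factor $U_0$ into coordinate-plane rotations, and approximate the angles by dyadic multiples of $2\pi$ to obtain $U$. Redefine $X=U\tilde X$ and $Y=U\tilde Y$. If $U$ is close enough to $U_0$, every new row $x_j$ is non-zero, and

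$$
M_j+\frac{(y_j-M_jx_j)x_j^{\mathsf T}}{\|x_j\|^2}\in\mathcal M.
$$

Hence $y_j\in\mathcal Mx_j$ still holds.

*Step #2 — Constructing the Constraint:* Apply Lemma 3.4 to $U$. Let $x(g)^{\mathsf T}$ and $y(g)^{\mathsf T}$ be the first rows of $\theta(g)A(g)X$ and $\theta(g)A(g)Y$. Since $A(g)$ is a signed permutation, $x(g)\ne0$ and $y(g)\in\mathcal Mx(g)$. Multiplying (11) by $\tilde X$ and by $\tilde Y$, and using (12), gives

$$
x\in\mathcal F_\rho\otimes\mathbb R^p,\qquad y\in\mathcal F_{s\rho}\otimes\mathbb R^p.
$$

For $n\ge|\mathcal G|^N$, index $|\mathcal G|^N$ units by $\mathcal G^N$, and extend signals by zero as before. For $S\subseteq\{1,\dots,N\}$, let $\mathcal F_S$ be the tensor product with $\mathcal F_{s\rho}$ in the positions of $S$ and $\mathcal F_\rho$ elsewhere. These $2^N$ spaces are mutually orthogonal and have a common dimension $\kappa$. Set $V=\mathcal F_\emptyset\otimes\mathbb R^p$.

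Fix a non-zero $\phi\in\mathcal F_\rho$. For $S\ne\emptyset$, let $g_S$ be the product of the $g_t$, $t\in S$, in increasing order of $t$. Define

$$
x_S(g)=x(g_S)\prod_{t\notin S}\phi(g_t),\qquad y_S(g)=y(g_S)\prod_{t\notin S}\phi(g_t).
$$

Because $\rho$ and $s\rho$ are homomorphisms, $0\ne x_S\in V$ and $y_S\in\mathcal F_S\otimes\mathbb R^p$. Moreover, $y_S=Dx_S$ for some $D\in\mathcal D_n$. These properties, and the norms, are preserved by the translations $f^{a,b}(g)=f(agb)$ with $a,b\in\mathcal G^N$.

*Step #3 — Counting Dimensions:* Choose $a,b$ independently and uniformly. Each $\mathcal F_S$ is irreducible under these translations, so Schur orthogonality gives

$$
\mathbb E\langle f^{a,b},\psi\rangle^2=\|f\|^2\|\psi\|^2/\kappa\qquad(f,\psi\in\mathcal F_S).
$$

Let $\Pi_S$ project onto $\mathcal F_S\otimes\mathbb R^p$. Apply this identity to each component, followed by the Minkowski and Cauchy–Schwarz inequalities. For every signal $\psi$,

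$$
\mathbb E\langle y_S^{a,b},\psi\rangle^2\le\|y_S\|^2\|\Pi_S\psi\|^2/\kappa.
$$

Let $0<\varepsilon<\varepsilon_n$, and take $\Pi$ from Lemma 3.2. Summing over an orthonormal basis of its range gives

$$
\varepsilon^2\|x_S\|^2\le\mathbb E\|\Pi y_S^{a,b}\|^2\le L^2\|x_S\|^2\operatorname{tr}(\Pi\Pi_S)/\kappa.
$$

Divide by $\|x_S\|^2$ and sum over $S\ne\emptyset$. Since $\sum_S\Pi_S\preceq I$ and $\operatorname{rank}\Pi\le2p\kappa$,

$$
(2^N-1)\varepsilon^2\le2pL^2.
$$

Taking $N=\lfloor\log_{|\mathcal G|}n\rfloor$ proves the theorem with $c=1/(2\log_2|\mathcal G|)$. $\square$

## IV. Example: Diagonally Dominant Units

Let $p=2$ and $0<\delta<1$, and consider

$$
\mathcal M=\{I+\Delta:\|\Delta\|_\infty\le\delta\},
$$

where $\|\Delta\|_\infty$ is the maximum absolute row sum. Every such gain is strictly diagonally dominant.

First suppose that $\mathcal C$ is a box. In the network norm $(\sum_i\|u_i\|_\infty^2)^{1/2}$, clipping to the box is non-expansive, and $I-G$ has induced norm at most $\delta+\sqrt2\,\varepsilon$. With $K=P=I$, the equilibria of (1) are the fixed points of $u\mapsto\operatorname{Proj}_{\mathcal C}((I-G)u-w)$. Hence (1) is a regulator for every $n$ whenever

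$$
\varepsilon<(1-\delta)/\sqrt2.
$$

The same inequality gives the contraction hypothesis of the unconstrained theorem in [4].

For general polytopes, put $\delta_0=2\sqrt2-2\approx0.828$ and $\mu=\max\{0,1-\delta/\delta_0\}$. We claim that

$$
\varepsilon^\star=\mu,\qquad \mu\le\varepsilon_n\le\mu+n^{-1/4}\quad(n=4^N,\ N\ge1). \tag{13}
$$

Enlarging $\mathcal M$ cannot increase either margin, so it suffices to treat $\delta\le\delta_0$. Since

$$
|v^{\mathsf T}\Delta v|\le\delta\|v\|_1\|v\|_\infty\le(\delta/\delta_0)\|v\|^2,
$$

the choice $B=\mu I$ gives $\varepsilon^\star\ge\mu$.

For the upper bound, identify $\mathbb R^2$ with $\mathbb C$. Put $\omega=e^{\mathrm i\pi/4}$ and $v_l=e^{\mathrm i\pi/8}\omega^l$. Then $\|v_l\|_\infty=\cos(\pi/8)$, and the componentwise sign of $v_l$ is $\sqrt2\,e^{(-1)^l\mathrm i\pi/8}v_l$. There is a matrix $\Delta_l$ with one non-zero column and $\|\Delta_l\|_\infty=\delta$ such that $\Delta_lv_l=-\delta\|v_l\|_\infty\operatorname{sign}(v_l)$. Consequently,

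$$
(I+\Delta_l)v_l=\big(\mu-(-1)^l\,\mathrm i\delta/2\big)v_l. \tag{14}
$$

Index the units by $j\in\{0,1,2,3\}^N$. Let $V$ be the complex span of the functions $\omega^{\pm j_1\pm\dots\pm j_N}$, regarded as a real space of dimension $2^{N+1}$. For non-empty $S\subseteq\{1,\dots,N\}$, consider

$$
x(j)=v_{l(j)}\prod_{t\notin S}\phi_t(j_t),\qquad l(j)=l_0+\sum_{t\in S}b_tj_t.
$$

Here $l_0\in\{0,2\}$, $b_t\in\{\pm1\}$, and each $\phi_t(j_t)$ is $\cos(\pi j_t/4)$ or $\sin(\pi j_t/4)$. For fixed $S$, these signals form an orthogonal basis of $V$. Assigning the gain $I+\Delta_{l(j)}$ to unit $j$, we obtain from (14)

$$
Dx=\mu x-\tfrac{\delta}{2}\,\mathrm i\chi_Sx,\qquad\chi_S(j)=(-1)^{\sum_{t\in S}j_t}.
$$

The functions $k\mapsto\omega^{ak}$, $a=1,3,5,7$, are orthogonal on $\{0,1,2,3\}$. The spaces $\chi_SV$ are therefore mutually orthogonal, and we have $(2^N-1)\dim V$ orthogonal vectors $\mathrm i\chi_Sx$. Lemma 3.2 and Bessel's inequality give

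$$
\varepsilon_n\le\mu+\frac\delta2\sqrt{\frac{2}{2^N-1}}\le\mu+n^{-1/4}.
$$

Letting $N\to\infty$ gives $\varepsilon^\star\le\mu$ and proves (13).

Thus, for $\delta_0\le\delta<1$, these networks have a size-independent margin under individual actuator limits. No family of controllers satisfying (R1)–(R3) retains such a margin under all shared constraints.

## V. Conclusions

For networks of square units under worst-case polytopic constraints, projected integral control attains the best size-independent coupling margin among controllers satisfying (R1)–(R3). The monotonicity hypothesis of [1] is necessary and sufficient for this margin to be positive, and robust failure of the hypothesis forces polynomial decay.

The obstructing polytopes are thin sets near subspaces, and the exponent in Theorem 3.3 may be very small. The results do not cover controllers with several equilibrium inputs for one disturbance, or controllers that probe the plant indefinitely. It remains open whether (R3) can be removed, and what the optimal decay exponent is for a given gain set.

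## References

[1] J. W. Simpson-Porco, "Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems," arXiv:2103.06836, 2021.

[2] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[3] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[4] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348, 2020.

[5] P. Lorenzetti and G. Weiss, "PI control of stable nonlinear plants using projected dynamical systems," *Automatica*, vol. 146, 2022.

[6] N. Vanspranghe, P. Lorenzetti, L. Paunonen, and G. Weiss, "Projected integral control of impedance passive nonlinear systems," arXiv:2506.14267, 2025.

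[7] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077, 2024.

[8] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2017.

[9] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600, 2019.

[10] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[11] J. Lindenstrauss and L. Tzafriri, "On the complemented subspaces problem," *Israel J. Math.*, vol. 9, 1971.

[12] J. Lindenstrauss, "On nonlinear projections in Banach spaces," *Michigan Math. J.*, vol. 11, 1964.

[13] S. Beigi and R. König, "Simplified instantaneous non-local quantum computation with applications to position-based cryptography," *New J. Phys.*, vol. 13, 2011.

[14] F. Speelman, "Instantaneous non-local computation of low T-depth quantum circuits," arXiv:1511.02839, 2015.

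[15] D. Gottesman and I. L. Chuang, "Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations," *Nature*, vol. 402, 1999.

[16] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I. Springer, 2003.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[18] J.-P. Serre, *Linear Representations of Finite Groups*. Springer, 1977.
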